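# Link Insertion for Uncertain Seeds: Near-Tight Approximation Bounds under Deterministic Propagation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Link recommendation can enlarge the audience of a campaign even when its seed users may default. Chen and Tang formalized this task as IMAUS and gave a sandwich algorithm with a data-dependent ratio. We ask how far that ratio can be improved when the seeds are the only source of uncertainty: all existing and candidate edges have probability 1, every seed participates with probability at least $p$, and the objective is the total spread. Here the greedy solutions of the two sandwich bounds have worst-case ratio exactly $p(1-1/e)$. We prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time ratio is strictly below
$$1-e^{-p(2-p)},$$
and that a batch greedy algorithm attains $31/32$ of this value, up to any fixed $\varepsilon$. As $p\to0$, the best ratio is $2p-O(p^2)$. The sandwich guarantee can therefore be improved by a factor tending to $2e/(e-1)\approx3.16$, and by no more. On instances whose optimum reaches almost all users, the threshold is exact: with $\beta\ge1$ times the budget, the attainable fraction of users is $1-e^{-\beta p(2-p)}$.

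## 1 INTRODUCTION

Influence maximization [11] chooses the users who start a cascade. A complementary line of work fixes these seeds and inserts $k$ links that leave them [4, 6]. If the seeds are certain to participate, the spread is submodular in the inserted links, and greedy selection approaches the optimal ratio $1-1/e$.

Chen and Tang [5] let each seed participate only with some probability. Their problem, *influence maximization with augmentation for uncertain seeds* (IMAUS), is not submodular, because one link can activate the source of another. Their algorithm JB-PIUS maximizes two submodular bounds on the objective. They prove NP-hardness, but do not determine what an efficient algorithm must lose to the uncertainty of the seeds.

We study this question with the other sources of randomness removed, so that every edge has probability 1. The counterexamples to submodularity in [5] already have this form. If every seed has probability at least $p$, the answer is governed by
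$$\gamma=1-(1-p)^2=p(2-p),$$
the chance that at least one of *two* seeds of probability $p$ participates. An optimal solution may put many backup seeds behind each link. Roughly speaking, an efficient algorithm can secure one backup per link, and securing more is NP-hard.

**Challenges.** The submodularity ratio of these instances can approach $p$. That parameter gives the guarantee $1-e^{-p}$ [7], which is optimal for general set functions in the value-oracle model [9]. To do better, we must assign backups that are useful to all downstream users at once. The hardness proof has the opposite difficulty. It cannot hide all backups from the algorithm, so it must count them with the correct leading constant.

**Contributions.** All of the following concern deterministic propagation and total spread. The negative results assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

1. We show that the better of the two greedy sandwich solutions has worst-case ratio exactly $p(1-1/e)$. (§4)
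2. We show that greedy selection in batches of constant size has ratio at least $\frac{31}{32}(1-e^{-\gamma})-\varepsilon$. The leading factor improves to 1 as $p$ tends to 0 or 1. (§5)
3. We prove that the best polynomial-time ratio is strictly less than $1-e^{-\gamma}$, even for acyclic networks with all seed probabilities equal to $p$. When the optimum reaches almost everyone, our bounds match for every $p$ and every budget factor $\beta\ge1$. (§6)

**Table 1: Worst-case ratios under deterministic propagation (rounded, $\varepsilon$ omitted)**

| $p$ | Sandwich | Generic bound $1-e^{-p}$ | Batch greedy | Unattainable |
|---|---|---|---|---|
| 0.1 | 0.0632 | 0.0952 | 0.1711 | 0.1730 |
| 0.5 | 0.3161 | 0.3935 | 0.5111 | 0.5276 |
| 0.9 | 0.5689 | 0.5934 | 0.6253 | 0.6284 |

## 2 PRELIMINARIES

### 2.1 Influence Propagation

Let $G=(V,E)$ be a directed graph on $n$ nodes with seed set $S$. Each $u\in S$ is initially active with probability $p_u$, independently. The elements of a given candidate set $E_C\subseteq(S\times V)\setminus E$ are called *links*. A link $\langle u,v\rangle$ has *tail* $u$ and *head* $v$. After $A\subseteq E_C$ is inserted, a node becomes active exactly when an initially active seed reaches it in $G+A$.

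Let $R_A(t)$ be the set of nodes that reach $t$ in $G+A$, including $t$. This is the reverse reachable set [2] of $t$, and here it is not random. For $X\subseteq V$, put $\pi(X)=\prod_{u\in X\cap S}(1-p_u)$. The activation probability of $t$ and the spread are
$$\sigma_t(A)=1-\pi(R_A(t)),\qquad \sigma(A)=\sum_{t\in V}\sigma_t(A).$$
Both are monotone in $A$ and computable in polynomial time.

An edge *enters* $X$ if its head is in $X$ and its tail is not. No edge of $E$ enters a set of the form $R_B(t)$. Hence every path into such a set from outside uses a link that enters it.

### 2.2 Projection Games

A projection game is a bipartite graph with sides $U,W$, alphabets $\Sigma_U,\Sigma_W$, and a map $\varphi:\Sigma_U\to\Sigma_W$ on each edge. A labeling $(a_u),(b_w)$ satisfies the constraint $(u,w,\varphi)$ if $\varphi(a_u)=b_w$. The *value* is the largest fraction of constraints that one labeling satisfies.

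**Theorem 2.1 (Minzer and Zheng [14, Theorem 1.3]).** *For all $\eta,\xi>0$ there are arbitrarily large constants $Q$ such that, for projection games with $|\Sigma_U|+|\Sigma_W|\le Q$, it is NP-hard to distinguish value at least $1-\xi$ from value at most $Q^{-(1-\eta)}$.*

We also use Chebyshev's association inequality: $\mathbb E[f(Y)g(Y)]\ge\mathbb E f(Y)\,\mathbb E g(Y)$ if $f$ and $g$ are both nonincreasing.

## 3 PROBLEM FORMULATION

**Definition 3.1.** Fix a rational $p\in(0,1)$. A *$p$-instance* is an instance as in §2.1 with $p_u\ge p$ for all $u\in S$, together with a budget $k$. The task is to maximize $\sigma(A)$ over $A\subseteq E_C$ with $|A|\le k$. We write $A^\circ$ for an optimal set and $\mathrm{OPT}=\sigma(A^\circ)$.

This is Definition 3.1 of [5] with unit edge probabilities and a floor on the seed probabilities. As there, the candidate set is part of the input.

**Main results.** Let $\alpha^*(p)$ be the supremum of the ratios that randomized polynomial-time algorithms achieve on $p$-instances. Put
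$$\kappa=\min\{p(1-p)/4,\ (1-p)^2\}\le1/16 .$$

**Theorem 3.2.** *For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm has ratio $(1-\kappa/2)(1-e^{-\gamma})-\varepsilon$ on $p$-instances. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$,*
$$(1-\kappa/2)(1-e^{-\gamma})\ \le\ \alpha^*(p)\ <\ 1-e^{-\gamma}.$$

**Theorem 3.3.** *Fix rationals $\beta\ge1$ and $\varepsilon>0$. Consider $p$-instances with $\mathrm{OPT}\ge(1-\delta)n$, and algorithms that may insert up to $\beta k$ links.*

*(a) For some $\delta>0$, a deterministic polynomial-time algorithm attains spread at least $(1-e^{-\beta\gamma}-\varepsilon)n$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no $\delta>0$ for which a randomized polynomial-time algorithm attains spread $(1-e^{-\beta\gamma}+\varepsilon)n$.*

**Discussion.** Under the same complexity assumption, Theorem 3.2 gives $\alpha^*(p)=2p-O(p^2)$ as $p\to0$, and $\alpha^*(p)=1-1/e-\Theta((1-p)^2)$ as $p\to1$. Thus rare defaults cost the best algorithm a quadratic term, whereas they cost the sandwich a linear one. The negative results carry over to general IMAUS, which contains these instances. The algorithmic results are claimed only for $p$-instances, and not for the increment $\sigma(A)-\sigma(\emptyset)$.

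## 4 SANDWICH STRATEGY

The lower bound $\sigma^L$ of [5] uses a link only if its tail is initially active. The upper bound $\sigma^U$ treats the heads of the inserted links as active seeds in $G$. Let $A_L$ and $A_U$ be their greedy maximizers, computed with exact marginal gains. JB-PIUS compares sampled versions of these two sets with an unspecified heuristic solution.

**Proposition 4.1.** *The infimum of $\max\{\sigma(A_L),\sigma(A_U)\}/\mathrm{OPT}$ over $p$-instances is $p(1-1/e)$.*

**Proof.** If a link of $A$ enters $R_\emptyset(t)$, then $t$ contributes at least $p$ to $\sigma^L(A)$. Otherwise it contributes $\sigma_t(A)$. Thus $\sigma\ge\sigma^L\ge p\sigma$. Since $\sigma^L$ is monotone and submodular [5, Lemma 4.1], the greedy guarantee [15] gives $\sigma(A_L)\ge p(1-1/e)\mathrm{OPT}$.

For the converse, we extend the usual bad example for greedy coverage. Take seeds $r,s$ with $p_r=1$ and $p_s=p$, and one customer node for each word $(x_0,\dots,x_{j+1})\in[j]\times[j-1]^{j+1}$. For $i\in[j]$, a node $o_i$ points to the customers with $x_0=i$. For $i\in[j+1]$, a node $q_i$ points to those with $x_i=1$. The candidates are $\langle r,s\rangle$ and all $\langle s,o_i\rangle$ and $\langle s,q_i\rangle$, and $k=j+1$.

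The link $\langle r,s\rangle$ and the $o$-links together activate every customer. Under either bound, however, $\langle r,s\rangle$ has marginal gain at most 1. While only $q$-links have been chosen, a new $q$-link covers a $1/(j-1)$ fraction of the uncovered customers, and an $o$-link covers a $1/j$ fraction. So for large $j$, both runs select exactly the $q$-links. Their ratio is $p\,(1-(1-\frac1{j-1})^{j+1})+o(1)$, which tends to $p(1-1/e)$. ∎

Ordinary greedy selection on $\sigma$ already does better. If adding a set $O$ raises $\sigma_t(B)$, some link of $O$ enters $R_B(t)$. That link alone gains at least $p\,\pi(R_B(t))\ge p(\sigma_t(B\cup O)-\sigma_t(B))$ at $t$. The submodularity ratio is therefore at least $p$, and [7] gives the ratio $1-e^{-p}$. The lower bound in Theorem 3.2 exceeds this for every $p\in(0,1)$, since $e^{-p}-e^{-\gamma}\ge p(1-p)/e>\kappa/2$.

## 5 BATCH GREEDY SELECTION

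### 5.1 Overview

Fix an integer $h\ge2$ and let $H=3h^2$.

```
Algorithm 1  Batch greedy with budget factor β ≥ 1
1: if k < hH then return an optimal k-set, found by enumeration
2: B ← ∅
3: repeat ⌊βk/H⌋ times
4:     choose P ⊆ E_C with |P| ≤ H maximizing σ(B ∪ P)
5:     B ← B ∪ P
6: return B
```

The running time is $|E_C|^{O(h^3)}$ times a polynomial. In the analysis, we give each link of $A^\circ$ at most one *parent* link, whose tail serves as its backup. A graph of parents is sparse enough to be cut into batches almost without duplication. Let $M=\lfloor\frac{h+1}{h-1}\cdot\frac kH\rfloor+1$.

**Lemma 5.1.** *Suppose each link of $A^\circ$ is assigned at most one other link of $A^\circ$ as its parent. Then $A^\circ$ is covered by $M$ sets of size at most $H$ such that every link lies in a common set with its parent, if it has one.*

**Lemma 5.2.** *For all $a,z>0$, we have $\frac a{a+z}-e^{-z}\le\frac{e^a-1}4$.*

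Both lemmas are proved in Appendix A.

### 5.2 The Gain of One Batch

**Lemma 5.3.** *For every $B\subseteq E_C$, there are a set $P$ of at most $H$ links and numbers $\Delta_t\ge0$ such that*
$$M\,(\sigma(B\cup P)-\sigma(B))\ \ge\ \gamma\,(\mathrm{OPT}-\sigma(B))-\sum_{t\in V}\Delta_t. \tag{1}$$
*Moreover:*

*(i) $\Delta_t\le\kappa\,\sigma_t(B)$ for every $t$;*

*(ii) $\Delta_t\le1/\Lambda$ whenever $\Lambda>0$ and $1-\sigma_t(A^\circ)\le(1-p)^2e^{-\Lambda}$.*

**Proof.** Give each seed $w$ the weight $-\ln(1-p_w)\in(0,\infty]$, and give all other nodes weight 0. A set $X$ of weight $a$ then has $\pi(X)=e^{-a}$.

*Choosing parents.* For each tail $u$ of a link in $A^\circ$, let
$$C_u=R_\emptyset(u),\qquad N_u=(R_{A^\circ}(u)\setminus C_u)\cap S.$$
If $N_u=\emptyset$, the links with tail $u$ get no parent. Otherwise draw $w_u\in N_u$ with probability proportional to its weight, taking a seed of infinite weight if there is one. Fix a path from $w_u$ to $u$ in $G+A^\circ$, and let $f_u$ be its first edge that enters $C_u$. This edge is a link. Its tail $u'$ lies outside $C_u$, and so does the whole subpath from $w_u$ to $u'$. Make $f_u$ the parent of every link of $A^\circ$ with tail $u$.

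Let $P_1,\dots,P_M$ be the resulting random sets from Lemma 5.1, and put
$$g_t=\sum_{i=1}^M\big(\sigma_t(B\cup P_i)-\sigma_t(B)\big).$$
All terms are nonnegative. It suffices to prove, for each $t$, that
$$\mathbb E\,g_t\ \ge\ \gamma\,(\sigma_t(A^\circ)-\sigma_t(B))-\Delta_t. \tag{2}$$
Indeed, (1) follows by summing over $t$ and taking the best $P_i$ in the best outcome.

Fix $t$, let $R=R_B(t)$, and let $a$ be the weight of $R$. Note that $\sigma_t(A^\circ)-\sigma_t(B)\le e^{-a}$. If $a=\infty$, then (2) holds with $\Delta_t=0$, so assume $a<\infty$. We distinguish cases by the number of distinct tails among the links of $A^\circ$ that enter $R$.

*No tail.* Then $R_{A^\circ}(t)\subseteq R$, and (2) holds with $\Delta_t=0$.

*At least two tails.* Take two entering links with different tails. If some $P_i$ contains both, then $g_t\ge\gamma e^{-a}$. Otherwise $g_t\ge2pe^{-a}\ge\gamma e^{-a}$. Again we take $\Delta_t=0$.

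*Exactly one tail $u$.* Let $x=\pi(C_u\setminus R)$. Since $u\notin R$, we have $x\le1-p$. Let $z$ be the weight of $N_u\setminus R$. Every path of $G+A^\circ$ into $R$ from outside passes through $u$, so $R_{A^\circ}(t)\subseteq R\cup R_{A^\circ}(u)$. Hence
$$1-\sigma_t(A^\circ)\ge xe^{-a-z},\qquad \sigma_t(A^\circ)-\sigma_t(B)\le e^{-a}(1-xe^{-z}). \tag{3}$$

Put $\theta=z/(a+z)$, read as 0 if $z=0$ and as 1 if $z=\infty$. With probability at least $\theta$, the seed $w_u$ exists and lies outside $R$. In that event $u'\notin R$ as well. Otherwise the subpath from $w_u$ to $u'$, which avoids $u$, would enter $R$ through a link with a second tail.

Some $P_i$ contains an entering link together with its parent, if it has one. Adding this $P_i$ makes all of $C_u$ reach $t$. In the event above, it also makes the seed $u'\notin R\cup C_u$ reach $t$. Therefore
$$\mathbb E\,g_t\ge e^{-a}(1-x+xp\theta).$$
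By (3) and $1-\gamma=(1-p)^2$, inequality (2) holds with
$$\Delta_t=e^{-a}\max\{0,\ x(1-p\theta-\gamma e^{-z})-(1-p)^2\}.$$

It remains to check (i) and (ii) when $\Delta_t>0$. In that case $x>(1-p)^2$, and the coefficient of $x$ is positive. Using $x\le1-p$ and $\gamma\ge p$, we obtain
$$0<\Delta_t\le p(1-p)\,e^{-a}\,(1-\theta-e^{-z}). \tag{4}$$
This forces $a>0$ and $0<z<\infty$, so $1-\theta=a/(a+z)$.

Lemma 5.2 and (4) give $\Delta_t\le\frac{p(1-p)}4(1-e^{-a})=\frac{p(1-p)}4\sigma_t(B)$. Since $a>0$, the set $R$ contains a seed, so $e^{-a}\le1-p$ and $\sigma_t(B)\ge p$. Thus (4) also gives $\Delta_t\le p(1-p)^2\le(1-p)^2\sigma_t(B)$. This proves (i).

Under the hypothesis of (ii), the first part of (3) and $x>(1-p)^2$ give $a+z\ge\Lambda$. Then (4) gives $\Delta_t\le ae^{-a}/\Lambda\le1/\Lambda$. ∎

### 5.3 Putting It Together

If $k<hH$, Algorithm 1 returns an optimum, which suffices for both theorems. So assume $k\ge hH$. The number of rounds $r=\lfloor\beta k/H\rfloor$ then satisfies $r/M\ge\beta(1-O(1/h))$. Let $y_i\ge0$ be the spread after $i$ rounds.

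**Proof of Theorem 3.2, algorithmic part.** Take $\beta=1$ and put $g=\gamma+\kappa\le1$. By (1) and (i), $y_{i+1}\ge y_i+(\gamma\,\mathrm{OPT}-gy_i)/M$. Solving this recurrence gives
$$y_r\ge\frac\gamma g\big(1-e^{-gr/M}\big)\mathrm{OPT}\ge\Big(\frac\gamma g(1-e^{-g})-O(1/h)\Big)\mathrm{OPT}.$$
By the association inequality,
$$\frac\gamma g(1-e^{-g})=\gamma\int_0^1e^{-\gamma s}e^{-\kappa s}\,ds\ \ge\ (1-e^{-\gamma})\int_0^1e^{-\kappa s}\,ds\ \ge\ (1-e^{-\gamma})(1-\kappa/2).$$
Taking $h=\Theta(1/\varepsilon)$ completes the proof. ∎

**Proof of Theorem 3.3(a).** Take $\Lambda$ large and set $\delta=(1-p)^2e^{-\Lambda}/\Lambda$. By Markov's inequality, at most $n/\Lambda$ nodes violate the hypothesis of (ii), and these have $\Delta_t\le1$ by (i). Hence $\sum_t\Delta_t\le2n/\Lambda$ in every round, and (1) gives
$$y_r\ge\big(1-e^{-\gamma r/M}\big)\Big(1-\delta-\frac2{\gamma\Lambda}\Big)n.$$
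For large $h$ and $\Lambda$, this is at least $(1-e^{-\beta\gamma}-\varepsilon)n$. ∎

## 6 HARDNESS OF APPROXIMATION

### 6.1 Overview

For an integer $D\ge1$, let $Y$ be distributed as $\mathrm{Bin}(D,p)/D$, and define
$$s_D(\beta)=1-\mathbb E\,e^{-\beta(p+(1-p)Y)}.$$

**Theorem 6.1.** *Fix $p$, $D$, $\beta\ge1$ and $\varepsilon>0$. Consider $p$-instances in which $G+E_C$ is acyclic and every seed has probability exactly $p$. It is NP-hard, under randomized reductions, to distinguish the following cases.*

- *YES: $\mathrm{OPT}\ge(1-(1-p)^{D+1}-\varepsilon)n$.*
- *NO: every set of at most $\beta k$ links has spread at most $(s_D(\beta)+\varepsilon)n$.*

We use one projection game twice. First, *main* links cover customers through a version of Feige's partition gadget [8]. Second, *backup* links feed the tails of main links through a sparse random graph. In the YES case, a main link typically has $D$ backups. In the NO case, the selected main links have about one backup each on average, plus a surplus too small to pay for the backup links that create it.

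**Parameters.** Let $T$ be a large integer, and put $\xi=1/T$ and $\eta=\xi/(32\beta)$. After fixing these, take $Q$ in Theorem 2.1 sufficiently large, and write $\nu=Q^{\eta-1}$ for the soundness. Constants in $O(\cdot)$ depend only on $D$ and $\beta$. The letter $c$ denotes constants, at least 1, that may also depend on $T$ but not on $Q$ or the instance.

### 6.2 Construction

**Preparing the game.** Replace each vertex of degree $d$ in $U$ by $TDd$ copies, and each vertex of degree $d$ in $W$ by $d$ copies. A *random constraint* $(u,w,\varphi)$ is a uniform edge of the old game with independent uniform copies of its endpoints. Measure the value with respect to this distribution. The value is unchanged, since a labeling of the copies acts as a randomized labeling of the old game.

From now on, $U$ and $W$ denote the sets of copies. Both endpoints of a random constraint are uniform. With $N=|U|$, we have $D|W|=\xi N$.

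Let $\omega(u,a,w,b)$ be the probability that a random constraint has endpoints $u,w$ and satisfies $\varphi(a)=b$. Put
$$\psi(w)=\max_b\sum_{u,a}\omega(u,a,w,b).$$
Labeling $U$ uniformly at random and each $w$ by its maximizer shows that the value is at least $\sum_w\psi(w)/Q$. So if $\sum_w\psi(w)>Q^\eta$, we recognize the YES case in polynomial time. We may therefore assume $\sum_w\psi(w)\le Q^\eta$. Call $w$ *popular* if $\psi(w)>TQ^\eta/|W|$. At most a $\xi$ fraction of $W$ is popular.

**The network.** It has four parts.

1. *Backup links.* There are $D$ hub seeds $r_1,\dots,r_D$. For each $(w,b,d)\in W\times\Sigma_W\times[D]$, there is a node $x_{w,b,d}$ and a candidate link $\langle r_d,x_{w,b,d}\rangle$.
2. *Main links.* For each $(u,a)\in U\times\Sigma_U$, there is a seed $s_{u,a}$, a node $y_{u,a}$, and a candidate link $\langle s_{u,a},y_{u,a}\rangle$.
3. *Wires.* For each non-popular $w$ and all $b,d,u,a$, the reduction puts $\langle x_{w,b,d},s_{u,a}\rangle$ into $E$ with probability $\min\{1,TN\omega(u,a,w,b)\}$, independently. A wire that is present has influence probability 1, like every other edge.
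4. *Customers.* A random *type* consists of a uniform $w\in W$, a tuple of $T$ independent random constraints $(u_i,w,\varphi_i)$ conditioned on $w$, and an independent uniform map $\chi:\Sigma_W\to[T]$. A customer of this type has an edge from $y_{u_i,a}$ whenever $\chi(\varphi_i(a))=i$.

There are polynomially many types. Let $n_0$ be their number plus the number of non-customer nodes, and create $\lfloor Tn_0\Pr[\text{type}]\rfloor$ customers of each type. Set $k=N+D|W|=(1+\xi)N$.

Let $f(A)$ be the probability that a customer of a random type would be activated. We have $|n-Tn_0|\le n_0$ and $|\sigma(A)-Tn_0f(A)|\le n_0$, so
$$\sigma(A)/n=f(A)\pm O(\xi). \tag{5}$$

### 6.3 Completeness

**Lemma 6.2.** *If the game has value at least $1-\xi$, then with probability at least $0.9$ some set $A$ of $k$ links has $f(A)\ge1-(1-p)^{D+1}-O(\xi)$.*

**Proof.** Take an optimal labeling. Let $A$ consist of the main links indexed by $(u,a_u)$ and the backup links indexed by $(w,b_w,d)$. Let $g_u$ be the probability, given $u$, that a random constraint is satisfied and has a non-popular endpoint $w$. The average of $g_u$ is at least $1-2\xi$.

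For fixed $u$ and $d$, the probability that no $x_{w,b_w,d}$ has a wire to $s_{u,a_u}$ is at most $e^{-Tg_u}\le e^{-T}+1-g_u$. This is at most $3\xi$ on average. By Markov's inequality, with probability at least $0.9$, all but a $30D\xi$ fraction of the seeds $s_{u,a_u}$ are reached by all $D$ hubs in $G+A$.

For a random type, let $i=\chi(b_w)$. Then $(u_i,w,\varphi_i)$ is distributed as a random constraint. With probability $1-O(\xi)$, it is satisfied and all hubs reach $s_{u_i,a_{u_i}}$. In that case $D+1$ seeds reach the customer. ∎

### 6.4 Soundness

Assume now that the game has value at most $\nu$. Call a set $F$ of main links *thin* if each list $L(u)=\{a:\langle s_{u,a},y_{u,a}\rangle\in F\}$ has size at most $T^2$. For a set $B$ of backup links, let $e(B,F)$ count the wires from heads of $B$ to tails of $F$.

**Lemma 6.3.** *With probability at least $0.9$, every thin $F$ and every $B$ with $|F|+|B|\le2\beta N$ satisfy*
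$$e(B,F)\le|F|+2|B|+\xi N. \tag{6}$$

The coefficient 1 on $|F|$ is what produces $\gamma$. To obtain it, we describe $F$ by wires leaving $B$ instead of enumerating all choices of $F$.

**Proof.** We first bound two expectations for fixed $B$ and $F$.

The head of a backup link has expected out-degree at most $TN\cdot TQ^\eta/|W|=T^3DQ^\eta$. So the expected number of wires leaving heads of $B$ is at most $\mu_1=cQ^\eta N$.

Let $L(w)$ be the set of labels $b$ that occur at $w$ in $B$. Since $F$ is thin,
$$\mathbb E\,e(B,F)\le DTN\cdot T^2\cdot\Pr[\varphi(L(u))\cap L(w)\ne\emptyset],$$
where the probability is over a random constraint. The average of $|L(w)|$ is at most $2\beta TD$, so $|L(w)|>\nu^{-1/2}$ has probability at most $c\sqrt\nu$. Now label every vertex with a nonempty list by a uniform element of that list. A constraint with $\varphi(L(u))\cap L(w)\neq\emptyset$ and $|L(w)|\le\nu^{-1/2}$ is satisfied with probability at least $\sqrt\nu/T^2$. Such constraints therefore have total probability at most $T^2\sqrt\nu$. Hence $\mathbb E\,e(B,F)\le\mu_2=c\sqrt\nu\,N$.

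Suppose that $(B,F)$ violates (6), and let $\ell=|B|$. Delete from $F$ the links whose tails receive no wire from $B$; the violation persists. Choose one wire from $B$ into each remaining tail. These wires form a set $I_1$, which determines $F$. Then choose a set $I_2$ of $j=2\ell+\xi N$ further wires from $B$ to $F$.

We bound the expected number of such triples $(B,I_1,I_2)$. There are at most $QN$ backup links. The wires are independent, and $I_1\cap I_2=\emptyset$. If a family of potential wires has total probability at most $\mu$, the expected number of its $i$-subsets that are present is at most $\mu^i/i!$. For a given $\ell$, the expected number of triples is thus at most
$$\frac{(QN)^\ell}{\ell!}\Big(\sum_{i\le2\beta N}\frac{\mu_1^i}{i!}\Big)\frac{\mu_2^j}{j!}\ \le\ e^{3N}Q^\ell\,(cQ^\eta)^{2\beta N}(c\sqrt\nu)^j.$$
Here $j\le(4\beta+1)N$, and the exponent of $Q$ is
$$\ell+2\beta\eta N-(1-\eta)\Big(\ell+\frac{\xi N}2\Big)\le\Big(4\beta\eta-\frac{(1-\eta)\xi}2\Big)N\le-\frac{\xi N}4.$$
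Summing over $\ell$, a violation exists with probability at most $(2\beta N+1)(cQ^{-\xi/4})^N$. This is below $0.1$ for large $Q$. ∎

**Lemma 6.4.** *If the conclusion of Lemma 6.3 holds, every set $A$ of at most $\beta k$ links has $f(A)\le s_D(\beta)+O(\xi)$.*

**Proof.** Let $B$ be the set of backup links in $A$, and let $\ell=|B|$. Call $u$ *crowded* if $A$ contains more than $T^2$ main links at $u$. At most a $2\beta/T^2$ fraction of $U$ is crowded. Let $F$ be the thin set of main links of $A$ at uncrowded vertices, with lists $L(u)$.

*Most tuples are clean.* Call the tuple of constraints in a type *clean* if no $u_i$ is crowded and the sets $\varphi_i(L(u_i))$ are pairwise disjoint. Consider the following random labeling, with arbitrary choices for empty lists. Label each $u$ uniformly from $L(u)$. Independently, for each $w$, draw a constraint $(u',w,\varphi')$ at $w$ and a uniform $a'\in L(u')$, and label $w$ by $\varphi'(a')$.

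For $i\ne i'$, the expected value of this labeling is at least $T^{-4}$ times the probability that $\varphi_i(L(u_i))$ meets $\varphi_{i'}(L(u_{i'}))$. That probability is therefore at most $T^4\nu$. For large $Q$, a tuple fails to be clean with probability at most $2\beta/T+T^6\nu=O(\xi)$.

*Coverage, given the seeds.* Fix the initial state of all seeds. Let $m_u$ count the labels $a\in L(u)$ for which $s_{u,a}$ is eventually active, and let $m=\sum_um_u\le2\beta N$.

For a clean tuple, the customer stays inactive exactly when $\chi(\varphi_i(a))\ne i$ for every $i$ and every active label $a\in L(u_i)$. By disjointness, this forbids one value at each of at most $\sum_im_{u_i}$ coordinates of $\chi$. It thus has probability at least $(1-1/T)^{\sum_im_{u_i}}$. Each $u_i$ is uniform, so by Jensen's inequality a random customer stays inactive with probability at least
$$(1-1/T)^{Tm/N}-O(\xi)\ \ge\ e^{-m/N}-O(\xi).$$

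*Averaging over the seeds.* Let $Y$ be the fraction of hubs that are active. Given $Y$, each hub is active with probability $Y$, and the initial states of the seeds $s_{u,a}$ are independent of the hubs. A union bound gives
$$\mathbb E[m\mid Y]\le p|F|+(1-p)\,Y\,e(B,F).$$
Using (6) and $|F|\le\beta(1+\xi)N-\ell$, we obtain
$$\frac{\mathbb E[m\mid Y]}N\le\beta\big(p+(1-p)Y\big)-\frac\ell N\big(p-(1-p)Y\big)+O(\xi).$$
Apply Jensen's inequality given $Y$, and then $e^s\ge1+s$:
$$1-f(A)\ \ge\ 1-s_D(\beta)+\frac\ell N\,\mathbb E\Big[e^{-\beta(p+(1-p)Y)}\big(p-(1-p)Y\big)\Big]-O(\xi).$$
Both factors in the last expectation are nonincreasing in $Y$. The first is positive, and the second has mean $p^2>0$. By the association inequality, the expectation is nonnegative. ∎

### 6.5 Putting It Together

For large $T$, Lemmas 6.2–6.4 and (5) prove Theorem 6.1. Since $\sigma$ can be evaluated exactly, a polynomial-time algorithm whose output exceeds the NO bound on YES instances would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

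**Proof of Theorem 3.3(b).** The variable $p+(1-p)Y$ has mean $\gamma$, so $s_D(\beta)\le1-e^{-\beta\gamma}$ by Jensen's inequality. Choose $D$ with $(1-p)^{D+1}\le\delta/2$, and apply Theorem 6.1 with error $\min\{\delta,\varepsilon\}/2$. ∎

**Proof of Theorem 3.2, hardness part.** Theorem 6.1 with $\beta=1$ gives
$$\alpha^*(p)\le\inf_{D\ge1}\frac{s_D(1)}{1-(1-p)^{D+1}}. \tag{7}$$
The variable $p+(1-p)Y$ lies in $[0,1]$ and has variance $p(1-p)^3/D$. The second derivative of $e^{-s}$ is at least $1/e$ on $[0,1]$, so
$$s_D(1)\le1-e^{-\gamma}-\frac{p(1-p)^3}{2eD}.$$
For large $D$, the subtracted fraction exceeds $(1-p)^{D+1}$. The quotient in (7) is then strictly below $1-e^{-\gamma}$. ∎

## 7 ADDITIONAL RELATED WORK

**Link insertion.** For certain seeds, D'Angelo et al. [6] obtain the ratio $1-1/e-\varepsilon$, and Chen et al. [4] give a scalable algorithm and note that the problem contains influence maximization. When the tails of candidate links need not be seeds, Castiglioni et al. [3] exclude every constant ratio unless $\mathrm P=\mathrm{NP}$. That setting corresponds to $p=0$. For a fixed floor $p>0$, we know of no published hardness beyond the $1-1/e$ inherited from maximum coverage. The sandwich strategy used in [5] is due to Lu et al. [13].

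**Non-submodular maximization.** The submodularity ratio is due to Das and Kempe [7], and the matching oracle bound to Harshaw et al. [9]. Greedy selection of several elements per step goes back to Nemhauser et al. [15]. Jagalur-Mohan and Marzouk [10] analyze batch selection for non-submodular functions in terms of submodularity and supermodularity ratios. Our analysis instead uses random parents to exceed the bound that the submodularity ratio provides.

**Hardness techniques.** Our customer layer follows Feige [8] and the treatment of concave coverage by Barman et al. [1]. Random sparsification of constraints originates with Trevisan [16]. Lee and Manurangsi [12] use it, together with the tradeoff between alphabet size and soundness, to obtain sharp constants for bounded-degree 2-CSPs, and Minzer and Zheng [14] supply the near-optimal tradeoff. Lemma 6.3 builds on that idea. It samples individual pairs of labels, and it allows unbounded lists on the backup side.

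## 8 CONCLUSION

Under deterministic propagation with seed probabilities at least $p$, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio for the total spread in IMAUS lies within a factor $31/32$ of $1-e^{-p(2-p)}$. This expression is the exact threshold in the limit where the optimum reaches everyone. We have not determined $\alpha^*(p)$ exactly, and it is open whether (7) is an equality. Algorithm 1 is polynomial for each fixed accuracy but has a large exponent, so attaining its ratio at the scale of JB-PIUS also remains open.

## A MISSING PROOFS

**Proof of Lemma 5.1.** Form an undirected multigraph on the vertex set $A^\circ$ by joining each link to its parent. Each component has at most as many edges as vertices. A component with fewer than $h$ edges has at most $h$ vertices, and we keep it as one piece.

Consider any other component. If it has a cycle, detach one cycle edge from one of its endpoints and attach it to a new copy of that endpoint. The result is a tree with the same edges, which we root arbitrarily.

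Take a lowest vertex with at least $h$ edges below it. Each of its branches has at most $h$ edges, so some union of branches has between $h$ and $2h-1$ edges. Remove that union as a piece, keeping the vertex in both parts. Repeat until fewer than $h$ edges remain, and merge the remainder with the last piece.

Each piece so obtained is a subtree with $j\in[h,3h-2]$ edges and $j+1\le(1+1/h)j$ vertices. Over all components, the pieces therefore have size at most $3h$ and total size at most $(1+1/h)k$. Every link shares a piece with its parent.

Pack the pieces in order into bins of capacity $H$, opening a new bin when the next piece does not fit. Every bin except the last has load greater than $H-3h=(1-1/h)H$. Hence at most $M$ bins are used. Add empty sets if necessary. ∎

**Proof of Lemma 5.2.** Let $s=a+z$. If $s\le1$, then $a/s=1-z/s\le1-z\le e^{-z}$, and the claim holds. If $s\ge1$, then $e^a\ge ea$ gives
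$$\frac as-e^{-z}\le a\Big(\frac1s-e^{1-s}\Big).$$
Since $a\le e^a-1$, it suffices to show that $1/s-e^{1-s}\le1/4$.

The convex function $s-1-2\ln s$ is nonpositive at $s=1$ and at $s=7/2$. So on $[1,7/2]$ we have $e^{1-s}\ge s^{-2}$, and $1/s-1/s^2\le1/4$. On $[7/2,4]$, the expression is at most $2/7-e^{-3}<1/4$. For $s\ge4$, it is less than $1/s\le1/4$. ∎
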